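\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\begin{document}

\title{\Large A Short Proof of the Best-Carrier Rule for
Energy-Efficient Power Control in Multi-Carrier CDMA Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power control game of Meshkati, Chiang, Schwartz, Poor and
Mandayam for multi-carrier CDMA systems is revisited. Their main
theorem concerns a sigmoidal packet success function with a unique
target SIR. It states that a user maximizes its reliable bits per
joule by using only the carrier with the largest effective gain, at
the power that reaches the target or else at the power limit. A
short, self-contained proof is given. The utility is written as an
average of products of two factors, and the stated strategy maximizes
both factors at once. The same line covers a binding power limit and
tied carriers, and it identifies all maximizers.
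\end{abstract}

\section{Introduction}
A battery-powered terminal has to balance the reliability of its
transmissions against the energy they consume. In
\cite{Goodman00,Saraydar02}, this is modeled as a game in which each
user of a code division multiple access (CDMA) uplink maximizes its
throughput per unit of power. With one carrier, each user aims for a
signal to interference plus noise ratio (SIR) $\gamma^*$ that depends
only on the packet success function. The scalar problem behind this
fact is analyzed in \cite{Rodriguez03}.

The game is extended to several carriers in \cite{Meshkati05}. The
main theorem there (Proposition~1) is that a user should transmit on
its best carrier alone. It is restated for all linear receivers in
\cite{Meshkati06}, reviewed in \cite{Meshkati07}, and applied to
hierarchical games in \cite{Haddad14}. The simplest proofs known to us
are those of \cite{Meshkati05,Meshkati06}. Both optimize each carrier
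separately, compare the resulting optima, and then rearrange and add
the comparisons.

In this work, these steps are replaced by one identity. On any carrier,
\[
 \frac{\text{throughput}}{\text{power}}
 =\frac{\text{SIR}}{\text{power}}\times
  \frac{\text{throughput}}{\text{SIR}} .
\]
The first factor depends only on the carrier and the second only on the
SIR. The overall utility is an average of such products, so its
maximum can be read off. That a ratio of sums is an average of the
individual ratios is classical (the mediant inequality), and it also
underlies the summation in \cite{Meshkati05}. The theorem belongs to
\cite{Meshkati05}. Our contribution is the shorter argument, with the
power limit and the case of equality included.

Section~\ref{background} proves the one scalar fact that is needed, and
Section~\ref{game} describes the game. The main theorem is proved in
Section~\ref{nash}, which also derives the equilibrium conditions for
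matched filters when all users reach $\gamma^*$. A comparison with the
earlier proofs and conclusions follow in Sections~\ref{comparison}
and~\ref{conclusion}. Our proofs use only elementary calculus.

\section{Background}\label{background}
Let $f(\gamma)$ be the probability that a packet is received correctly
at SIR $\gamma$. As in \cite{Meshkati05,Meshkati06}, $f$ is increasing
and continuous, with $f(0)=0$ and $f(\infty)=1$. It is differentiable
on $(0,\infty)$ and sigmoidal, i.e.\ convex on $[0,a]$ and concave on
$[a,\infty)$ for some $a>0$.

The theorem of \cite{Meshkati05} is stated in terms of the unique
positive solution $\gamma^*$ of
\begin{equation}\label{target}
 f(\gamma)=\gamma f'(\gamma).
\end{equation}
We show below that a solution always exists, and that it is unique if
the convexity and concavity are strict. This is the case for
$f(\gamma)=(1-e^{-\gamma})^M$ with $M>1$, where $a=\ln M$. Without
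strictness, a piece of the graph may lie on a line through the origin.
Uniqueness is then a hypothesis of the theorem, and we retain it.

Define
\[
 \rho(x)=f(x)/x \quad (x>0),\qquad \rho(0)=0 .
\]
The following fact is known from \cite{Rodriguez03}. We include a
proof, by the standard comparison of marginal and average values.
\vspace{0.2cm}

\textbf{Lemma 1}: Equation (\ref{target}) has a positive solution
$\gamma^*$, which is unique in the strict case. Whenever it is unique,
$\rho$ is strictly increasing on $[0,\gamma^*]$ and strictly decreasing
on $[\gamma^*,\infty)$.\vspace{0.2cm}

\emph{Proof}: Let $\phi(x)=xf'(x)-f(x)=x^2\rho'(x)$. On $(0,a]$,
convexity and $f(0)=0$ give $\phi\geq0$. For $a\leq x<y$, concavity
gives $f(y)-f(x)\geq(y-x)f'(y)$, and hence
\[
 \phi(y)-\phi(x)\leq x\,[f'(y)-f'(x)]\leq0 .
\]
So $\phi$ is non-increasing on $[a,\infty)$. It is also continuous
there, since the derivative of a differentiable concave function is
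continuous. It takes a negative value, because $\rho(x)\sim1/x$ as
$x\to\infty$. Thus $\phi$ has a zero $\gamma^*\geq a$, with $\phi\geq0$
to its left and $\phi\leq0$ to its right. If there is no other positive
zero, these signs are strict, and the claim about the non-negative
function $\rho$ follows. In the strict case, $\phi$ is positive on
$(0,a]$ and strictly decreasing afterwards, so there is no other zero.
\ $\Box$

\section{The Power Control Game in Multi-carrier Systems}\label{game}
There are $K$ users and $D$ orthogonal carriers. User $k$ selects a
power vector $\mathbf{p}_k=[p_{k1},\dots,p_{kD}]$ with
$0\leq p_{k\ell}\leq P_{max}$, where $0<P_{max}\leq\infty$. Its SIR on
carrier $\ell$ is
\begin{equation}\label{sir}
 \gamma_{k\ell}=\hat h_{k\ell}\,p_{k\ell},
\end{equation}
where the effective gain $\hat h_{k\ell}>0$ does not depend on
$\mathbf{p}_k$. For the matched filter of \cite{Meshkati05},
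\begin{equation}\label{mf}
 \hat h_{k\ell}=\frac{h_{k\ell}}
 {\sigma^2+\frac1N\sum_{j\neq k}p_{j\ell}h_{j\ell}},
\end{equation}
with path gains $h_{j\ell}>0$, noise power $\sigma^2>0$ and processing
gain $N$. The main theorem needs only (\ref{sir}), so it also covers
the linear receivers of \cite{Meshkati06}.

Up to a positive constant fixed by the rate and the packet format, the
utility of user $k$ in bits per joule is
\begin{equation}\label{utility}
 u_k=\frac{\sum_{\ell=1}^D f(\gamma_{k\ell})}{\sum_{\ell=1}^D p_{k\ell}},
\end{equation}
with $u_k=0$ for $\mathbf{p}_k=\mathbf{0}$. The power vectors form a
Nash equilibrium if each maximizes its owner's utility given the others.

\section{Best Responses and Nash Equilibrium}\label{nash}
Fix the powers of all users other than $k$, and let
\[
 H_k=\max_\ell\hat h_{k\ell},\qquad
 p_k^*=\min\{\gamma^*/H_k,\;P_{max}\}.
\]

\textbf{Proposition 1}: Let $f$ be as in Section~\ref{background}, with
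$\gamma^*$ the unique positive solution of (\ref{target}). Then $u_k$ is
maximized by putting power $p_k^*$ on one carrier of effective gain
$H_k$ and no power on the others. More precisely, the maximizers are
exactly the non-zero vectors for which every carrier in use has
$\hat h_{k\ell}=H_k$ and $p_{k\ell}=p_k^*$.\vspace{0.2cm}

\emph{Proof}: No SIR of user $k$ exceeds $H_kP_{max}$. On this range,
by Lemma~1, $\rho$ has a positive maximum, attained only at
$s=\min\{\gamma^*,H_kP_{max}\}=H_kp_k^*$. For
$\mathbf{p}_k\neq\mathbf{0}$, the weights
$w_\ell=p_{k\ell}/\sum_i p_{ki}$ add up to one, and
\begin{equation}\label{main}
 u_k=\sum_{\ell=1}^D w_\ell\,\hat h_{k\ell}\,\rho(\gamma_{k\ell})
 \;\leq\;H_k\,\rho(s).
\end{equation}
Equality holds if and only if $\hat h_{k\ell}=H_k$ and
$\gamma_{k\ell}=s$ whenever $w_\ell>0$, which is the stated condition.
\ $\Box$\vspace{0.3cm}

The shape of $f$ serves only to locate $s$. For any $f\geq0$ with
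$f(0)=0$, monotone or not, (\ref{main}) shows that one best carrier is
optimal, provided that $\rho$ attains its maximum on the range of
available SIRs.

For completeness, we also derive the equilibrium conditions of
\cite[Proposition~2]{Meshkati05}. As in that work, assume
$N>(K-1)\gamma^*$ and write
\[
 \Theta_n=\frac{1}{1-(n-1)\gamma^*/N},\qquad n=0,\dots,K .
\]
Let $n(i)$ count the users with positive power on carrier $i$.
\vspace{0.2cm}

\textbf{Proposition 2}: For the matched filter (\ref{mf}), consider an
equilibrium at which every user reaches $\gamma^*$ (this is automatic
if $P_{max}=\infty$). If user $k$ transmits on carrier $\ell$, then
\begin{equation}\label{power}
 p_{k\ell}=\gamma^*\sigma^2\,\Theta_{n(\ell)}/h_{k\ell}
\end{equation}
and
\begin{equation}\label{condition}
 \frac{h_{k\ell}}{h_{ki}}\geq
 \frac{\Theta_{n(\ell)}}{\Theta_{n(i)}}\,\Theta_0
 \quad\text{for all } i\neq\ell .
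\end{equation}
Conversely, assign one carrier to each user so that (\ref{condition})
holds. If the powers (\ref{power}) are at most $P_{max}$, they form an
equilibrium.\vspace{0.2cm}

\emph{Proof}: Let $J_i=\sigma^2+\frac1N\sum_{j}p_{ji}h_{ji}$. User $k$
has SIR $\gamma^*$ on carrier $i$ exactly when
$p_{ki}h_{ki}=\gamma^*(J_i-p_{ki}h_{ki}/N)$, i.e.\ when
\begin{equation}\label{share}
 p_{ki}h_{ki}=\gamma^*\Theta_0J_i .
\end{equation}
By Proposition~1, this holds for all $n(i)$ users of carrier $i$.
Therefore $J_i=\sigma^2+n(i)\gamma^*\Theta_0J_i/N$, or
\begin{equation}\label{level}
 J_i=\sigma^2\,\Theta_{n(i)}/\Theta_0 ,
\end{equation}
and (\ref{power}) follows. The effective gain of user $k$ is
$h_{k\ell}/(\Theta_0J_\ell)$ on carrier $\ell$. On carrier $i$ it is at
least $h_{ki}/J_i$, with equality if $p_{ki}=0$. By Proposition~1,
$h_{k\ell}/(\Theta_0J_\ell)\geq h_{ki}/J_i$, which is (\ref{condition}).

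Conversely, the powers (\ref{power}) satisfy (\ref{level}) and
(\ref{share}) by substitution. Each user then has SIR $\gamma^*$ on its
carrier, and (\ref{condition}) says that this carrier has the largest
effective gain. Proposition~1 applies to every user. \ $\Box$
\vspace{0.3cm}

In \cite{Meshkati05}, (\ref{condition}) is written with a strict
inequality, which leaves out ties. Equality does occur, for example for
a single user with two equal path gains.

\section{Comparison with Earlier Proofs}\label{comparison}
The proofs in \cite{Meshkati05,Meshkati06} are already short, so the
saving in length is modest. The argument above is simpler in three
respects.
\begin{itemize}
\item \emph{One maximization.} The earlier proofs find an optimal power
for each carrier and then compare the carriers through $D$
inequalities, which are rearranged, added and rearranged again. Here a
single function $\rho$ is maximized on a single interval, and the rest
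is the line (\ref{main}).

\item \emph{No separate cases.} The earlier comparisons are written for
a best carrier that reaches $\gamma^*$. They give the bound
$H_k\rho(\gamma^*)$, which is not attained when
$H_kP_{max}<\gamma^*$, so that case needs a further argument. The proof
in \cite{Meshkati05} also orders the gains strictly. Inequality
(\ref{main}) is sharp in all of these cases.

\item \emph{No outside result.} The earlier proofs set a derivative to
zero and take the shape of $\rho$ as known, with \cite{Meshkati06}
citing \cite{Rodriguez03} for it. Here it is proved in Lemma~1.
\end{itemize}

The case of equality also clarifies the formulation in
\cite{Meshkati06}. There, carriers are ranked by the power needed to
reach $\gamma^*$, truncated at $P_{max}$, and ties are broken
arbitrarily. If no carrier reaches $\gamma^*$, all of them tie in that
ranking. Proposition~1 shows that this tie must be resolved by the
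effective gain, as in the original statement of \cite{Meshkati05}.

\section{Conclusion}\label{conclusion}
We have given a self-contained proof of the best-carrier rule of
\cite{Meshkati05}, for a sigmoidal packet success function with a
unique target SIR. The utility is a power-weighted average of the
effective gain times the throughput per unit of SIR. Maximizing the
first factor selects the carrier, and maximizing the second selects the
power. This determines all best responses, whether or not the power
limit binds.

\end{document}
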